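# An Optimal Feasible Method for Smooth Convex Minimization with Nonvanishing Gradient Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible descent methods whose gradients carry errors of size at most $\epsilon$ reach a stationarity residual that is linear in $\epsilon$, but they do so slowly. We show that, for convex problems with an $L$-Lipschitz gradient, this accuracy is compatible with full acceleration. Using $O(N)$ perturbed gradients and exact projections, our method returns a feasible point with residual at most $LD/N^2+C\epsilon$. Here $D$ is the initial distance to the solution set and $C$ is an absolute constant. The errors may be adversarial, and neither $\epsilon$ nor $D$ has to be known. For $\epsilon\le LD$, the bound is optimal up to absolute factors among deterministic methods in high dimension. The proof rests on a multilevel recursion for inexact resolvents whose error amplification does not depend on the number of levels. We also treat error bounds, weakly convex objectives, and convex objectives with Hölder gradients. The constants are very large, so the results concern complexity rather than practical efficiency.

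**Key Words.** Nonvanishing perturbations, accelerated methods, approximate stationarity, inexact resolvents, oracle complexity.

## 1. Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and let $f$ be differentiable on an open set containing $X$. Our subject is the problem

$$\min_{x\in X} f(x). \tag{1}$$

Except in Section 3.4, we suppose that

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in X. \tag{2}$$

A method can compute the projection $[\cdot]^+$ onto $X$ exactly. It learns about $f$ only through perturbed gradients: at a point $x\in X$, it receives a vector $g(x)$ with

$$\|g(x)-\nabla f(x)\|\le\epsilon. \tag{3}$$

The perturbations need not vanish. They may depend on the whole history, and they may differ between two evaluations at the same point. We measure accuracy by the residual

$$\sigma(x):=d\big(0,\nabla f(x)+N_X(x)\big),\qquad x\in X,$$

where $N_X(x)$ is the normal cone. Because the projection is nonexpansive, the natural residual $r(x):=x-[x-\nabla f(x)]^+$ satisfies $\|r(x)\|\le\sigma(x)$.

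Solodov (Ref. 1) studied such perturbations for the feasible descent methods of Luo and Tseng (Ref. 2). He proved that a bounded sequence of iterates has an accumulation point whose residual is *linear* in the perturbation level. He also proposed extending the theory to methods that are not descent methods. Limit sets of perturbed nonsmooth and stochastic schemes were later described in Refs. 3–5.

We ask how quickly linear accuracy can be reached. Let $S$ be the solution set of (1), let $x^0\in X$, and put

$$D:=d(x^0,S),\qquad \Delta:=f(x^0)-\inf_X f.$$

Either quantity may be infinite. On convex problems, gradient projection with the stepsizes of Ref. 1 needs, in the worst case, order $LD/\epsilon$ evaluations to reach a residual $O(\epsilon)$. With exact gradients, a residual $O(LD/N^2)$ is attainable in $N$ evaluations (Refs. 6–8), and this is optimal (Ref. 9). One would therefore hope for order $\sqrt{LD/\epsilon}$.

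The available analyses do not give this. Under (3), accelerated methods reach an objective gap $O(\epsilon D)$ in $O(\sqrt{LD/\epsilon})$ steps (Refs. 10 and 11; see Refs. 12 and 13 for recent accounts). Such a gap certifies only a residual of order $\sqrt{LD\epsilon}$. One can insert these methods into recursive regularization (Refs. 8 and 14). The direct error analysis then charges a multiple of $\epsilon$ to each stage and yields $\epsilon\log(LD/\epsilon)$. A logarithm also multiplies $\epsilon$ in the recent bound for the inexact dual Halpern iteration (Ref. 15).

In two neighboring error models, the conflict between speed and accuracy is known to be real. For the inexact oracle of Ref. 16, fast methods must accumulate errors. A fixed relative gradient error rules out the rate $O(1/N^2)$ for the class of methods studied in Ref. 17.

We prove that there is no such conflict under (3). For convex $f$ satisfying (2), our method uses at most $C_0N$ perturbed gradients and returns $\hat x\in X$ with

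$$\sigma(\hat x)\le \min\Big\{\frac{LD}{N^2},\frac{\sqrt{L\Delta}}{N}\Big\}+C_1\epsilon, \tag{4}$$

where $C_0$ and $C_1$ are absolute constants. To our knowledge, this is the first method to attain the linear accuracy of Ref. 1 with the optimal number of evaluations. It evaluates gradients only at feasible points, but it is not a descent method.

The bound comes from a general reduction, given in Section 2. The reduction applies whenever the cost of an approximate resolvent grows like a positive power of its parameter, however small that power is. Section 3 derives (4) and three further applications. Section 4 discusses limitations.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $d(x,C)$ is the distance from $x$ to a set $C$. The symbol $E_P$ denotes an average with respect to a finite probability distribution $P$. All our algorithms are deterministic.

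## 2. Convergence Analysis of a Multilevel Method with Perturbations

Let $A$ be a maximal monotone operator on $\mathbb R^n$. For every $x$ and every $\lambda>0$, there is a unique pair $(z,v)$ such that

$$v\in A(z),\qquad z+\lambda v=x.$$

We write $v=A_\lambda(x)$. A *call* at $(x,\lambda)$ is an attempt to compute $v$. It returns a vector $u$, whose error is $e:=u-v$. Each call thus carries four vectors $z,v,u,e$, of which only $u$ is observed. Nothing is assumed about $e$ in this section.

A call with large $\lambda$ has a small $v$, but it locates $z$ only to within $\lambda\|e\|$. To obtain a usable point, we need a call for which both $\lambda$ and $v$ are small.

A *mixture* $P$ is a probability distribution on finitely many calls. Its means are denoted by $z_P,v_P,u_P,e_P$. Define

$$\gamma_P:=E_P\langle z-z_P,v-v_P\rangle,\qquad U_P:=E_P\|u-u_P\|^2,$$

$$H_P:=E_P\|e-e_P\|^2+E_P\|e\|^2.$$

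The quality of $P$ as a solution of the resolvent equation at $(x,\lambda)$ is measured by

$$\rho_P(x,\lambda):=u_P+\frac{z_P-x}{\lambda},\qquad G_P(x,\lambda):=\|\rho_P(x,\lambda)\|^2+\frac{2\gamma_P}{\lambda}.$$

We omit the arguments when they are $(x,\lambda)$. A single call at $(x,\lambda)$ satisfies

$$U_P=0,\qquad G_P=H_P=\|e\|^2. \tag{5}$$

The quantity $G_P$ is a perturbed form of the error measure of Solodov and Svaiter (Ref. 18). We need three lemmas. The first is a version of the transportation formula of Ref. 19.

**Lemma 2.1.** For any mixtures $P$ and $Q$, we have $\gamma_P\ge0$ and

$$\langle z_Q-z_P,v_Q-v_P\rangle+\gamma_P+\gamma_Q\ge0. \tag{6}$$

**Proof.** The left-hand side of (6) is the average of $\langle z'-z,v'-v\rangle\ge0$ over independent calls from $P$ and $Q$. Taking $Q=P$ gives $\gamma_P\ge0$. □

From now on, given $P$ and $Q$, we write

$$d:=u_Q-u_P,\qquad \xi:=e_Q-e_P,\qquad s:=(z_Q-z_P)/\lambda.$$

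Thus $\rho_Q-\rho_P=d+s$ and $v_Q-v_P=d-\xi$.

**Lemma 2.2.** Let $R=(1-a)P+aQ$, where $0\le a\le1$. Then

$$\begin{aligned}
U_R&=(1-a)U_P+aU_Q+a(1-a)\|d\|^2,\\
H_R&=(1-a)H_P+aH_Q+a(1-a)\|\xi\|^2,
\end{aligned}\tag{7}$$

$$G_R\le(1-a)G_P+aG_Q-a(1-a)\big(\|d\|^2-\|\xi\|^2\big). \tag{8}$$

**Proof.** The decomposition of variance gives (7), and also

$$\|\rho_R\|^2=(1-a)\|\rho_P\|^2+a\|\rho_Q\|^2-a(1-a)\|d+s\|^2,$$

$$\gamma_R=(1-a)\gamma_P+a\gamma_Q+a(1-a)\lambda\langle s,d-\xi\rangle.$$

Inequality (8) now follows from the identity

$$\|d+s\|^2-2\langle s,d-\xi\rangle=\|d\|^2-\|\xi\|^2+\|s+\xi\|^2. \qquad\square$$

**Lemma 2.3.** Let $0<t<1$ and $G_Q':=G_Q\big(x-(1-t)\lambda u_P,\,t\lambda\big)$. Then

$$G_Q\le tG_Q'+(1-t)\|d\|^2. \tag{9}$$

If $t=1/2$, then for every $w>0$,

$$G_Q\le G_Q'+\frac w2\|d\|^2+\Big(1+\frac2w\Big)G_P+\frac43\|\xi\|^2. \tag{10}$$

**Proof.** Let $\rho':=\rho_Q(x-(1-t)\lambda u_P,t\lambda)$. Substitution gives

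$$\rho_Q=(1-t)d+t\rho',$$

and (9) follows from the convexity of the squared norm.

Now let $t=1/2$, and put $y:=s+\rho_P$. Then $\rho_Q=d+y$ and $\rho'=d+2y$. Hence

$$G_Q'-G_Q=3\|y\|^2+2\langle y,d\rangle+2\gamma_Q/\lambda.$$

Inequality (6) reads

$$\langle y-\rho_P,d-\xi\rangle+(\gamma_P+\gamma_Q)/\lambda\ge0.$$

Therefore

$$G_Q'-G_Q\ge3\|y\|^2+2\langle y,\xi\rangle+2\langle\rho_P,d\rangle-2\langle\rho_P,\xi\rangle-2\gamma_P/\lambda.$$

To obtain (10), use $\gamma_P\ge0$ and the estimates

$$\begin{aligned}
3\|y\|^2+2\langle y,\xi\rangle&\ge-\|\xi\|^2/3,\\
2\langle\rho_P,d\rangle&\ge-(w/2)\|d\|^2-(2/w)\|\rho_P\|^2,\\
-2\langle\rho_P,\xi\rangle&\ge-\|\rho_P\|^2-\|\xi\|^2. \qquad\square
\end{aligned}$$

Fix a cost exponent $p\in(0,1]$ and a target parameter $\lambda_*>0$. The following constants depend only on $p$:

$$\beta:=\frac{1-2^{-p/4}}2,\qquad w:=\Big(\frac\beta2\Big)^4,\qquad K:=\frac2{w^2},$$

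$$\tau:=\frac1K,\qquad \alpha:=\frac\tau2,\qquad c:=\frac2{\alpha\beta},\qquad \bar b:=(2c)^4.$$

**Algorithm 2.1.** The procedure $\mathcal M(x,\lambda,b)$ has a budget $b>0$ and returns a mixture.

*Step 1.* Make a call at $(x,\lambda)$, and let $P$ consist of this call. If $\lambda\le\lambda_*$ or $b\le1$, return $P$.

*Step 2.* Let $m:=\lceil\alpha^{-1}\ln b\rceil$. For $k=m-1,m-2,\dots,0$, set

$$Q:=\mathcal M\big(x-(1-\tau)\lambda u_P,\ \tau\lambda,\ bw\alpha(1-\alpha)^k\tau^{-p}\big),$$

$$P:=(1-\alpha)P+\alpha Q.$$

*Step 3.* Set

$$Q:=\mathcal M\big(x-\lambda u_P/2,\ \lambda/2,\ b(1-w)2^p\big),$$

and return $wP+(1-w)Q$.

The recursion is finite, since $\lambda$ is at least halved at each level. It uses only the observed vectors $u$.

The idea is as follows. Step 3 halves the parameter with a single recursive invocation. This is cheap, but it magnifies the inaccuracy of $P$. Step 2 compensates in advance, using many invocations of small total weight. By (7) and (8), each mixing operation pays only for the variance of the errors that it combines. These payments sum to a total variance, regardless of the number of levels. The budget cuts off branches of small weight and so controls the cost.

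**Theorem 2.1.** Let $\lambda\ge\lambda_*$. Index the calls made by $\mathcal M(x,\lambda,\bar b)$ by $i$. Let $\lambda_i$ be their parameters and $\pi_i$ their weights in the returned mixture. Whatever vectors the calls return, the following statements hold:

(i) $\displaystyle\sum_i\pi_i\|v_i-A_\lambda(x)\|^2\le9K\sum_i\pi_i\|e_i\|^2$;

(ii) $\lambda_i>\tau\lambda_*$ for all $i$, and $\displaystyle\sum_i\lambda_i^p\le\bar b\lambda^p/2$;

(iii) the calls with $\lambda_i\le\lambda_*$ have total weight at least $1/2$.

**Proof.** (i) We show by induction over the recursion that every invocation returns a mixture satisfying

$$G_P+\tfrac12U_P\le KH_P \tag{11}$$

at its own pair $(x,\lambda)$. For a return in Step 1, this follows from (5).

Otherwise, we claim that throughout Step 2,

$$G_P+\tfrac\tau2U_P\le H_P. \tag{12}$$

This holds initially by (5). Consider an update $R=(1-\alpha)P+\alpha Q$. The induction hypothesis (11) for $Q$ gives

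$$\tau G_Q'\le H_Q-\tfrac\tau2U_Q.$$

By (8), and by (9) with $t=\tau$,

$$\begin{aligned}
G_R&\le(1-\alpha)G_P+\alpha\tau G_Q'-\alpha(\tau-\alpha)\|d\|^2+\alpha(1-\alpha)\|\xi\|^2\\
&\le(1-\alpha)\big(H_P-\tfrac\tau2U_P\big)+\alpha\big(H_Q-\tfrac\tau2U_Q\big)
+\alpha(1-\alpha)\big(\|\xi\|^2-\tfrac\tau2\|d\|^2\big)\\
&=H_R-\tfrac\tau2U_R.
\end{aligned}$$

Here we used $\tau-\alpha=\tau/2$ and then (7). This proves (12).

Next, let $R=wP+(1-w)Q$ be the output of Step 3. Note that

$$w+(1-w)(1+2/w)\le2/w=wK,\qquad 4/3+w\le wK.$$

Combining (8) and (10), we obtain

$$G_R\le wKG_P+(1-w)G_Q'+w(1-w)\big(K\|\xi\|^2-\tfrac12\|d\|^2\big).$$

By (12), $KG_P\le KH_P-U_P/2$. By the induction hypothesis, $G_Q'\le KH_Q-U_Q/2$. Hence (7) yields $G_R\le KH_R-U_R/2$, which completes the induction.

Now let $P$ be the final mixture, and let $q:=A_\lambda(x)$. Apply (6) to $P$ and the exact pair $(x-\lambda q,q)$. This gives

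$$\|v_P-q\|^2\le\langle\rho_P-e_P,v_P-q\rangle+\gamma_P/\lambda,$$

and therefore

$$\|v_P-q\|^2\le\|\rho_P-e_P\|^2+2\gamma_P/\lambda\le2G_P+2\|e_P\|^2.$$

Since $v=u-e$, we also have

$$E_P\|v-v_P\|^2\le2U_P+2E_P\|e-e_P\|^2.$$

Add the last two inequalities, and use (11) together with $H_P\le2E_P\|e\|^2$. We find

$$E_P\|v-q\|^2\le2G_P+2U_P+2E_P\|e\|^2\le(8K+2)E_P\|e\|^2.$$

Since $K\ge2$, assertion (i) follows.

(ii) The lower bound on $\lambda_i$ follows from the stopping rule. For the sum, we prove by induction that every invocation with parameter $\lambda$ and budget $b>1$ satisfies

$$\sum_i\lambda_i^p\le c\lambda^pb^{3/4}, \tag{13}$$

where the sum runs over all calls made within that invocation. This is clear if it returns in Step 1.

Otherwise it has $m+1$ children. A child with relative weight $a$ and parameter $t\lambda$ receives the budget $bat^{-p}$. If this budget exceeds one, the induction hypothesis bounds the child's contribution by

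$$c\lambda^pb^{3/4}\,a^{3/4}t^{p/4}.$$

For the child in Step 3, we have $a^{3/4}t^{p/4}\le2^{-p/4}=1-2\beta$. For the children in Step 2, the sum of these factors is at most

$$\sum_{k\ge0}\big(w\alpha(1-\alpha)^k\big)^{3/4}\le\frac43w^{3/4}\alpha^{-1/4}\le2w^{1/4}=\beta.$$

Here we used $1-(1-\alpha)^{3/4}\ge3\alpha/4$ and $\alpha=w^2/4$.

A child with budget at most one makes a single call. These children and the call in Step 1 together contribute at most

$$(m+2)\lambda^p\le(3+\alpha^{-1}\ln b)\lambda^p\le2\alpha^{-1}b^{3/4}\lambda^p=\beta c\lambda^pb^{3/4}.$$

The three contributions add up to (13). Since $c\bar b^{3/4}=\bar b/2$, assertion (ii) follows.

(iii) Each invocation makes exactly one call of its own. Consider the invocation that makes call $i$. Let $b_i$ be its budget, and let $a_i$ be the weight of its output in the final mixture. The rule for passing budgets gives

$$b_i=\bar b\,a_i(\lambda/\lambda_i)^p.$$

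Suppose that $\lambda_i>\lambda_*$. If $b_i\le1$, then $\pi_i=a_i\le a_i/b_i$. If $b_i>1$, then $\pi_i=a_iw(1-\alpha)^m\le a_i/b_i$, by the choice of $m$. In both cases,

$$\pi_i\le(\lambda_i/\lambda)^p/\bar b.$$

By (ii), these weights sum to at most $1/2$. □

**Remark 2.1.** No constant in Theorem 2.1 depends on $\lambda/\lambda_*$. If a call costs a multiple of $\lambda_i^p$, then the whole recursion costs a fixed multiple of its first call.

## 3. Applications

For convex $f$, we apply Theorem 2.1 to $A=\nabla f+N_X$. The point $z$ attached to a call at $(x,\lambda)$ is then the minimizer over $X$ of

$$\psi(y):=f(y)+\|y-x\|^2/(2\lambda).$$

We approximate it by the accelerated scheme of Ref. 20. The error analysis below follows the pattern of Refs. 11 and 16. The slack $\omega$ is needed only in Section 3.4.

**Lemma 3.1.** Let $f$ be convex on $X$, and suppose that, for some $\Lambda,\omega\ge0$,

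$$f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\frac\Lambda2\|y'-y\|^2+\omega,\qquad y,y'\in X. \tag{14}$$

Let $0<\vartheta\le1$ and $T:=\lfloor2\sqrt{1+\Lambda\lambda}/\vartheta\rfloor$. Using $T$ gradients satisfying (3) and $T+1$ projections, one can compute $y\in X$ such that $u:=(x-y)/\lambda$ has error

$$\|e\|\le\vartheta\|v\|+6\epsilon/\vartheta+\sqrt{2T\omega/\lambda}.$$

**Proof.** Put $L':=\Lambda+1/\lambda$, $\theta_k:=2/(k+2)$ and $y^0=s^0:=[x]^+$. For $0\le k<T$, let

$$\begin{aligned}
a^k&:=(1-\theta_k)y^k+\theta_ks^k,\\
s^{k+1}&:=\Big[s^k-\frac{g(a^k)+(a^k-x)/\lambda}{\theta_kL'}\Big]^+,\\
y^{k+1}&:=(1-\theta_k)y^k+\theta_ks^{k+1}.
\end{aligned}$$

Write $h_k:=\psi(y^k)-\psi(z)\ge0$ and $R_k:=\|s^k-z\|$. By (14) and convexity,

$$h_{k+1}\le(1-\theta_k)h_k+\theta_k\langle\nabla\psi(a^k),s^{k+1}-z\rangle+\frac{\theta_k^2L'}2\|s^{k+1}-s^k\|^2+\omega.$$

The variational inequality for the projection and (3) then give

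$$h_{k+1}\le(1-\theta_k)h_k+\frac{\theta_k^2L'}2(R_k^2-R_{k+1}^2)+\theta_k\epsilon R_{k+1}+\omega. \tag{15}$$

Define $W_k\ge0$ by

$$W_k^2:=R_k^2+\frac{(k+1)^2h_k}{2L'}+\frac{(T-k)(T+1)^2\omega}{2L'},$$

with the middle term omitted when $k=0$. Multiplying (15) by $(k+2)^2/(2L')$ yields

$$W_{k+1}^2\le W_k^2+(k+2)\epsilon W_{k+1}/L'.$$

Hence $W_{k+1}\le W_k+(k+2)\epsilon/L'$, and

$$W_T\le R_0+(T+1)\sqrt{T\omega/(2L')}+(T+1)^2\epsilon/L'.$$

By the strong convexity of $\psi$,

$$\|y^T-z\|\le\sqrt{2\lambda h_T}\le2\sqrt{\lambda L'}\,W_T/(T+1).$$

Take $y:=y^T$, so that $\|e\|=\|y-z\|/\lambda$. The claim follows from

$$R_0\le\|x-z\|=\lambda\|v\|,\qquad 2\sqrt{\lambda L'}/\vartheta\le T+1\le3\sqrt{\lambda L'}/\vartheta. \qquad\square$$

### 3.1. Smooth Convex Problems

The following method needs only $x^0$, $L$ and an integer $N\ge1$.

**Algorithm 3.1.** Set

$$p:=1/2,\qquad\lambda_*:=1/L,\qquad\lambda:=81N^2/L,\qquad\vartheta:=1/(6\sqrt K).$$

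Run $\mathcal M(x^0,\lambda,\bar b)$, answering each call by Lemma 3.1 with $\Lambda=L$ and $\omega=0$. For each resulting point $y_i$, compute

$$\hat y_i:=[y_i-g(y_i)/L]^+,\qquad t_i:=L\|y_i-\hat y_i\|.$$

Return $\hat x:=\hat y_j$, where $j$ minimizes $t_j$.

**Theorem 3.1.** There exist absolute constants $C_0$ and $C_1$ with the following property. If $f$ is convex on $X$ and (2) and (3) hold, then Algorithm 3.1 uses at most $C_0N$ perturbed gradients and at most $C_0N$ projections, and its output satisfies (4).

**Proof.** By Theorem 2.1(ii), $1+L\lambda_i\le2KL\lambda_i$. Call $i$ and the computation of $\hat y_i$ therefore require at most

$$T+2\le4\sqrt{2KL\lambda_i}/\vartheta$$

operations of each kind. Summing by Theorem 2.1(ii) gives at most $153K\bar bN$. We take $C_0:=153K\bar b$.

Let $q:=A_\lambda(x^0)$ and $V:=(\sum_i\pi_i\|v_i\|^2)^{1/2}$. Lemma 3.1 gives

$$\|e_i\|\le\vartheta\|v_i\|+36\sqrt K\epsilon. \tag{16}$$

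By Theorem 2.1(i) and the Minkowski inequality,

$$V\le\|q\|+3\sqrt K\big(\vartheta V+36\sqrt K\epsilon\big).$$

Thus $V\le2\|q\|+216K\epsilon$. By Theorem 2.1(iii), some call $i$ satisfies

$$\lambda_i\le1/L,\qquad\|v_i\|\le\sqrt2\,\big(2\|q\|+216K\epsilon\big). \tag{17}$$

Since $v_i-\nabla f(z_i)\in N_X(z_i)$, we have

$$z_i=[z_i+(v_i-\nabla f(z_i))/L]^+.$$

Comparing this with the definition of $\hat y_i$, and using (2) and (3), we get

$$L\|\hat y_i-z_i\|\le2L\|y_i-z_i\|+\|v_i\|+\epsilon.$$

Moreover, $L\|y_i-z_i\|=L\lambda_i\|e_i\|\le\|e_i\|$. Hence

$$t_i\le3\|e_i\|+\|v_i\|+\epsilon. \tag{18}$$

On the other hand, $L(y_j-\hat y_j)-g(y_j)\in N_X(\hat y_j)$. By (2) and (3), this implies

$$\sigma(\hat y_j)\le2t_j+\epsilon. \tag{19}$$

Since $t_j\le t_i$, relations (16)–(19) yield

$$\sigma(\hat x)\le3\|v_i\|+(216\sqrt K+3)\epsilon\le9\|q\|+1200K\epsilon.$$

We take $C_1:=1200K$.

It remains to estimate $q$. Let $z:=x^0-\lambda q$. For $x^*\in S$, monotonicity gives $\langle q,z-x^*\rangle\ge0$, and so $\|q\|\le D/\lambda$. Convexity gives

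$$\Delta\ge f(x^0)-f(z)\ge\langle q,x^0-z\rangle=\lambda\|q\|^2.$$

With $\lambda=81N^2/L$, these two estimates prove (4). □

**Remark 3.1.** For $\epsilon\le LD$, the order $LD/N^2+\epsilon$ cannot be improved. In sufficiently high dimension, every deterministic method using $N$ exact gradients leaves a residual of order at least $LD/N^2$ on some convex quadratic (Ref. 9).

For the second term, let $X=\mathbb R$ and $x^0=0$. Let $h'(t)$ be $Lt$ truncated to $[-\epsilon,\epsilon]$. The answer $g\equiv0$ satisfies (3) for both $h(x-D)$ and $h(x+D)$. Any output is at distance at least $D$ from one of the two minimizers, and its residual for that function equals $\epsilon$.

### 3.2. Problems with an Error Bound

Suppose that, as in Refs. 1 and 2, there are $\mu,\bar r>0$ such that

$$d(x,S)\le\mu\|r(x)\|\quad\text{whenever }x\in X\text{ and }\|r(x)\|\le\bar r. \tag{20}$$

**Corollary 3.1.** Let $f$ be convex on $X$, and let (2), (3) and (20) hold. Suppose that $\sigma(x^0)\le\bar r$ and $2C_1\epsilon\le\bar r$. Obtain $x^{k+1}$ from $x^k$ by Algorithm 3.1 with $N=\lceil\sqrt{2L\mu}\rceil$. Then

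$$\sigma(x^k)\le2^{-k}\sigma(x^0)+2C_1\epsilon,\qquad k\ge0.$$

**Proof.** If $\sigma(x^k)\le\bar r$, then (4) and (20) give

$$\sigma(x^{k+1})\le\sigma(x^k)/2+C_1\epsilon\le\bar r.$$

The claim follows by induction. □

In particular, every accumulation point has natural residual at most $2C_1\epsilon$. This level does not depend on $L\mu$.

### 3.3. Nonconvex Problems

Suppose now only that $f+(\ell/2)\|\cdot\|^2$ is convex on $X$, for a known $\ell\in[0,L]$. The value $\ell=L$ is always admissible under (2). We use the standard proximal reduction to convex problems; see, for example, Ref. 8.

**Corollary 3.2.** Let (2) and (3) hold, and let $\Delta<\infty$. For every integer $N\ge1$, one can compute $\hat x\in X$ with

$$\sigma(\hat x)\le\frac{5\sqrt{L\Delta}}N+5(L\ell)^{1/4}\sqrt{\frac\Delta N}+9C_1\epsilon,$$

using at most $8C_0N$ perturbed gradients and at most $8C_0N$ projections.

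**Proof.** Put

$$a:=\max\{\ell,L/N^2\},\qquad N_1:=\lceil3\sqrt{L/a}\,\rceil,\qquad J:=\lceil N\sqrt{a/L}\,\rceil.$$

Then $N_1J\le8N$. For $0\le j<J$, the function $f_j:=f+a\|\cdot-x^j\|^2$ is $a$-strongly convex on $X$ and has a $3L$-Lipschitz gradient. Obtain $x^{j+1}$ by applying Algorithm 3.1 to $f_j$, starting at $x^j$, with parameters $3L$ and $N_1$.

Let $z^j$ minimize $f_j$ over $X$. Let $s_j$ be the residual of $f_j$ at $x^{j+1}$, and put $t_j:=a\|x^{j+1}-x^j\|$. Strong convexity gives $a\|x^{j+1}-z^j\|\le s_j$. By Theorem 3.1,

$$s_j\le\frac a3\|x^j-z^j\|+C_1\epsilon\le\frac{t_j+s_j}3+C_1\epsilon.$$

Thus $s_j\le(t_j+3C_1\epsilon)/2$. By the convexity of $f_j$,

$$a\big(f(x^j)-f(x^{j+1})\big)\ge t_j^2-s_jt_j\ge(t_j^2-9C_1^2\epsilon^2)/4.$$

Summing, we see that the smallest $t_j$ is at most $2\sqrt{a\Delta/J}+3C_1\epsilon$. For that index, $\hat x:=x^{j+1}$ satisfies

$$\sigma(\hat x)\le s_j+2t_j\le5\sqrt{a\Delta/J}+9C_1\epsilon.$$

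Finally, $a/J\le\sqrt{La}/N\le\sqrt{L\ell}/N+L/N^2$. □

For $\ell=L$, this has the order of the usual descent estimate. For $\ell\ll L$, it is faster and has the same linear dependence on $\epsilon$.

### 3.4. Hölder Continuous Gradients

Replace (2) by

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu,\qquad x,y\in X, \tag{21}$$

where $M>0$ and $0<\nu\le1$. As $\nu$ decreases to zero, this application needs Theorem 2.1 for arbitrarily small $p$.

**Theorem 3.2.** Let $f$ be convex on $X$, and let (3) and (21) hold. Suppose that $M$, $\nu$, $\epsilon>0$ and a finite bound $\bar D\ge D$ are known. There is a constant $C_\nu$, depending only on $\nu$, such that a point $\hat x\in X$ with $\sigma(\hat x)\le C_\nu\epsilon$ can be computed using at most

$$C_\nu\big(1+M\bar D^\nu/\epsilon\big)^{2/(1+3\nu)}$$

perturbed gradients and projections.

**Proof.** All implied constants below depend only on $\nu$. Set

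$$p:=\frac{2\nu}{1+3\nu},\qquad L:=(M\epsilon^{\nu-1})^{1/\nu},\qquad\lambda_*:=\frac1L,\qquad\lambda:=\max\Big\{\frac{\bar D}\epsilon,\frac1L\Big\}.$$

Since $Mt^\nu=\epsilon(Lt/\epsilon)^\nu\le Lt+\epsilon$, inequality (2) holds up to an additive $\epsilon$.

By (21), the linearization error of $f$ over a distance $t$ is at most $(\epsilon^2/L)s^{1+\nu}$, where $s:=Lt/\epsilon$. For every $s_0>0$,

$$s^{1+\nu}\le s_0^{\nu-1}s^2+s_0^{1+\nu}.$$

For a call with parameter $\lambda_i$, put $\kappa_i:=L\lambda_i$ and $s_0:=\kappa_i^{1/(1+3\nu)}$. Then (14) holds with

$$\Lambda=2\kappa_i^{2p}/\lambda_i,\qquad\omega=\lambda_i\epsilon^2\kappa_i^{-p}.$$

Run Algorithm 3.1 with these values and with the constants of Section 2 for the present $p$.

By Theorem 2.1(ii), $\kappa_i>\tau$. Hence $T+2=O(\kappa_i^p)$ and $\sqrt{2T\omega/\lambda_i}=O(\epsilon)$. The total cost is

$$O\Big(\sum_i\kappa_i^p\Big)=O\big((L\lambda)^p\big).$$

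This is the stated bound, because $(L\bar D/\epsilon)^\nu=M\bar D^\nu/\epsilon$.

Inequality (16) now holds with its last term replaced by $O(\epsilon)$. Inequalities (18) and (19) each acquire one additional $\epsilon$. The proof of Theorem 3.1 therefore gives $\sigma(\hat x)\le9\|q\|+O(\epsilon)$, and $\|q\|\le D/\lambda\le\epsilon$. □

If $X$ is a ball of radius $\bar D$, then $f(x)-\min_Xf\le2\bar D\sigma(x)$. The lower bound for objective values with exact gradients (Ref. 21) thus shows that the exponent $2/(1+3\nu)$ is optimal for deterministic methods in high dimension.

## 4. Concluding Remarks

For smooth convex problems with bounded gradient errors, a residual linear in the perturbation level can be reached with the same order of work as in the exact case. The argument replaces descent of the objective by a variance decomposition over a tree of inexact resolvents.

Our constants are enormous: already $K>10^{13}$ when $p=1/2$. They were chosen to keep the proof short, and we do not propose Algorithm 3.1 for computation. We have also assumed exact projections. It remains open to find a practical method satisfying (4), and to determine the smallest coefficient of $\epsilon$ that is compatible with the optimal rate.

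## References

1. Solodov, M. V., *Convergence Analysis of Perturbed Feasible Descent Methods*, Journal of Optimization Theory and Applications, Vol. 93, pp. 337–353, 1997.
2. Luo, Z. Q., and Tseng, P., *Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach*, Annals of Operations Research, Vol. 46, pp. 157–178, 1993.
3. Solodov, M. V., and Zavriev, S. K., *Error Stability Properties of Generalized Gradient-Type Algorithms*, Journal of Optimization Theory and Applications, Vol. 98, pp. 663–680, 1998.
4. Tadić, V. B., and Doucet, A., *Asymptotic Bias of Stochastic Gradient Search*, arXiv:1709.00291, 2017.
5. Bolte, J., Le, T., Moulines, E., and Pauwels, E., *Inexact Subgradient Methods for Semialgebraic Functions*, arXiv:2404.19517, 2024.
6. Kim, D., and Fessler, J. A., *Optimizing the Efficiency of First-Order Methods for Decreasing the Gradient of Smooth Convex Functions*, Journal of Optimization Theory and Applications, Vol. 188, pp. 192–219, 2021.
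7. Lee, J., Park, C., and Ryu, E. K., *A Geometric Structure of Acceleration and Its Role in Making Gradients Small Fast*, Advances in Neural Information Processing Systems, Vol. 34, 2021.
8. Lan, G., Ouyang, Y., and Zhang, Z., *Optimal and Parameter-Free Gradient Minimization Methods for Convex and Nonconvex Optimization*, arXiv:2310.12139, 2023.
9. Nemirovsky, A. S., *Information-Based Complexity of Linear Operator Equations*, Journal of Complexity, Vol. 8, pp. 153–175, 1992.
10. d'Aspremont, A., *Smooth Optimization with Approximate Gradient*, SIAM Journal on Optimization, Vol. 19, pp. 1171–1183, 2008.
11. Schmidt, M., Le Roux, N., and Bach, F., *Convergence Rates of Inexact Proximal-Gradient Methods for Convex Optimization*, Advances in Neural Information Processing Systems, Vol. 24, 2011.
12. Gaucher, R., Dieuleveut, A., and Hendrikx, H., *From Inexact Gradients to Byzantine Robustness: Acceleration and Optimization under Similarity*, arXiv:2602.03329, 2026.
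13. Berahas, A. S., Cao, L., and Scheinberg, K., *Stochastic and Noisy Oracles in Smooth Continuous Optimization*, arXiv:2610.41086, 2026.
14. Allen-Zhu, Z., *How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD*, Advances in Neural Information Processing Systems, Vol. 31, 2018.
15. Lee, J., *Optimal Oracle Complexity of Dual Halpern Iteration in Normed Spaces*, arXiv:2610.26484, 2026.
16. Devolder, O., Glineur, F., and Nesterov, Y., *First-Order Methods of Smooth Convex Optimization with Inexact Oracle*, Mathematical Programming, Vol. 146, pp. 37–75, 2014.
17. Vasin, A., and Gasnikov, A., *Applying Potential Theory to Lower Bounds for Gradient Methods with a Relative Error Oracle*, arXiv:2611.38643, 2026.
18. Solodov, M. V., and Svaiter, B. F., *A Hybrid Approximate Extragradient–Proximal Point Algorithm Using the Enlargement of a Maximal Monotone Operator*, Set-Valued Analysis, Vol. 7, pp. 323–345, 1999.
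19. Burachik, R. S., Sagastizábal, C. A., and Svaiter, B. F., *ε-Enlargements of Maximal Monotone Operators: Theory and Applications*, Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, pp. 25–43, 1999.
20. Auslender, A., and Teboulle, M., *Interior Gradient and Proximal Methods for Convex and Conic Optimization*, SIAM Journal on Optimization, Vol. 16, pp. 697–725, 2006.
21. Guzmán, C., and Nemirovski, A., *On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization*, Journal of Complexity, Vol. 31, pp. 1–14, 2015.
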